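# Constant-Step Incremental Least Squares Over Incomplete Sensor Networks: The Minimax Bias Is $\exp(-\alpha^{-1+o(1)})$

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the incremental least squares (LS) algorithm of You, Song and Qiu, a single vector visits the sensors and is updated with a constant step size $\alpha$ at every visit, while each sensor averages the values it receives. Under independent uniform activations, these averages converge to the LS estimate. This paper treats the open case in which the vector can only stay at a sensor or move to a neighbor. We show that the averages are exact for all data if and only if the activation sequence is normal in the sense of Borel, which is impossible if a single link is missing. Nevertheless, every strongly connected network has one route, independent of the data, the dimension and the step size, whose worst-case normalized bias is at most $\exp(-\alpha^{-1+o(1)})$ as $\alpha\to0$. On an incomplete network, no route does better than $\exp(-C/\alpha)$, and routing by a Markov chain with a fixed number of states leaves a polynomial bias. The observation matrices are assumed to have norm at most one, and the constants depend on the network.

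**Keywords:** Distributed estimation, least squares, incremental algorithm, asymptotic bias, normal sequence.

## 1. INTRODUCTION

Incremental algorithms are among the simplest ways to fit a model to data held by a sensor network. One vector travels through the network, and each sensor that receives it takes a gradient step on its own cost [Nedic and Bertsekas 2001, Johansson et al. 2009]. With a constant step size, the vector generally keeps oscillating. You et al. [2014] showed that, for least squares (LS), each sensor can still recover the exact centralized estimate by averaging the vectors that visit it. Their activations are independent and identically distributed (i.i.d.), so every sensor must be able to transmit to every other. They left the case of neighbor-only passing as future work.

The difficulty is that neighbor-only activations are dependent, and dependence biases a constant-step average [Györfi and Walk 1996, Nagaraj et al. 2020]. For Markovian sampling, Huo et al. [2022] expanded the bias in powers of the step size $\alpha$. Its leading term is generally of order $\alpha$, and finitely many terms can be removed by combining runs with different step sizes. Symmetric data orderings also give polynomial improvements [Rajput et al. 2022, Shaw and Whalley 2025]. Exact limits are available if the update is changed to use additional state [Mao et al. 2020, Even 2023]. These results leave open how much bias is forced by the network, and how much is due to a poor choice of route.

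This paper answers that question for the unchanged algorithm. We characterize the activation sequences that are exact for all data, and find that no incomplete network admits one. The unavoidable bias, however, is far smaller than any power of $\alpha$. On every incomplete, strongly connected network where the vector is also allowed to stay in place, the smallest worst-case normalized bias is $\exp(-\alpha^{-1+o(1)})$. A single route attains this rate for all small step sizes and in all dimensions. To the best of our knowledge, no data-independent neighbor-only route was known to have superpolynomially small bias.

The main work is the construction of the route. We first cancel finitely many orders of the bias by a convexity argument related to cubature on Wiener space [Lyons and Victoir 2004]. We then cancel the remainder by correlating distant parts of the route, which must be done without creating negative probabilities. This step uses a filter in the spirit of exponentially accurate sigma-delta quantization [Güntürk 2003], and repeated truncation in the spirit of de Leeuw et al. [1977]. The lower bound rests on an inequality of Borwein et al. [1999]. Related inequalities play a similar role in trace reconstruction [De et al. 2017, Nazarov and Peres 2017].

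Section 2 defines the problem, and Section 3 describes the route. Section 4 states and proves the main theorem. Section 5 works out an example, and Section 6 concludes.

## 2. PROBLEM FORMULATION

Sensor $i\in\mathcal V=\{1,\dots,N\}$, where $N\ge2$, holds $H_i\in\mathbb R^{m\times n}$ and $y_i\in\mathbb R^m$. With $Q_i=H_i^TH_i$, the LS estimate is

$$\widehat\theta^*=\Big(\sum_iQ_i\Big)^{-1}\sum_iH_i^Ty_i. \tag{1}$$

**Assumption 1.** The data satisfy $\|H_i\|\le1$ and $\lambda:=\lambda_{\min}(\sum_iQ_i)>0$, and the step size satisfies $0<\alpha\le1$.

An *activation sequence* is a sequence $s(0),s(1),\dots$ in $\mathcal V$ in which every sensor occurs infinitely often. The algorithm of You et al. [2014] starts from $\widehat\theta_0(0)=0$ and computes

$$\widehat\theta_0(t+1)=\widehat\theta_0(t)+\alpha H_{s(t)}^T\big(y_{s(t)}-H_{s(t)}\widehat\theta_0(t)\big), \tag{2}$$

$$\widehat\theta_i(t)=\frac{1}{|\{k\le t:s(k)=i\}|}\sum_{k\le t:\ s(k)=i}\widehat\theta_0(k). \tag{3}$$

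Put $r_i=H_i^T(y_i-H_i\widehat\theta^*)$ and $R=\max_i\|r_i\|$. Then $\sum_ir_i=0$, and the error $e(t)=\widehat\theta_0(t)-\widehat\theta^*$ obeys

$$e(t+1)=(I-\alpha Q_{s(t)})e(t)+\alpha r_{s(t)}. \tag{4}$$

Any positive definite $Q_i\preceq I$ and any $r_i$ with zero sum arise in this way: take $H_i=Q_i^{1/2}$ and $y_i=H_i^{-1}r_i$.

The *worst-case normalized bias* $\beta(s,\alpha)$ is the infimum of all $\beta\ge0$ such that

$$\limsup_{t\to\infty}\|\widehat\theta_i(t)-\widehat\theta^*\|\le\beta R/\lambda \tag{5}$$

for every sensor $i$, all $m,n$, and all data satisfying Assumption 1.

The network is a strongly connected directed graph $\mathcal G$ on $\mathcal V$. It is *incomplete* if some pair $(u,v)$ with $u\ne v$ is not an arc. A *route* is an activation sequence in which, for every $t$, either $s(t+1)=s(t)$ or $(s(t),s(t+1))$ is an arc. A sequence is *normal* if, for every $k$, each word of length $k$ occurs in it with limiting frequency $N^{-k}$.

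Our objective is to determine how small $\beta(s,\alpha)$ can be over all routes.

## 3. RECURSIVELY ROUTED INCREMENTAL LS

A *tour* is a finite piece of a route that starts and ends at sensor 1 and contains every sensor. Any infinite concatenation of tours is a route. Let $h_1,\dots,h_N$ be noncommuting indeterminates with average $\bar h$. For a word $w=(i_1,\dots,i_k)$, put $|w|=k$ and

$$A_w=(1-h_{i_k})\cdots(1-h_{i_1}),\qquad A_\emptyset=1.$$

Later, $1-h_i$ will be the update of sensor $i$ on an enlarged state space, and $\bar h$ will annihilate the state that represents zero error. We therefore seek a random word for which $\mathbb E[A_w]-1$ is close to an element of the form $G\bar h$. The next lemma achieves this to any finite order.

**Lemma 2.** For every $d\ge2$, there exist a uniform sign vector $\chi\in\{\pm1\}^N$ and a random tour $w_0$, jointly taking finitely many values, such that

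$$\mathbb E[A_{w_0}]-1=G\bar h+\Xi, \tag{6}$$

$$X_a:=\tfrac12\mathbb E[\chi_aA_{w_0}]=-c\,h_a+\Theta_a,\qquad a\in\mathcal V. \tag{7}$$

Here $c>0$, and $G,\Xi,\Theta_a$ are polynomials. All monomials of $\Xi$ have degree at least $d$, and those of $\Theta_a$ have degree at least 2.

**Proof.** Take the quotient of the space of polynomials by the span of the constants, the elements $G\bar h$, and the monomials of degree at least $d$. We claim that the images of the $A_w$, over all tours, generate this finite-dimensional space as a convex cone.

Suppose not. Then a nonzero linear functional $\Lambda$ vanishes on that span and satisfies $\Lambda(A_w)\ge0$ for all tours. Extend it to formal power series, and write

$$\log(1-h_i)=Z+W_i,\qquad \sum_iW_i=0.$$

The elements $Z,W_1,\dots,W_{N-1}$ freely generate the power series algebra. Give $Z$ weight 2 and each $W_i$ weight 1. Let $k\ge1$ be the largest weight on which $\Lambda$ is nonzero, and let $\Lambda_k$ be $\Lambda$ composed with the projection onto weight $k$. We now work in the finite-dimensional algebra obtained by discarding weights above $k$. We have

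$$\bar h=-D+(\text{weight}\ge3),\qquad D:=Z+\frac1{2N}\sum_iW_i^2.$$

It follows that $\Lambda_k(gD)=0$ for every $g$.

Let $\delta_\varepsilon$ be the automorphism that multiplies weight $j$ by $\varepsilon^j$. Let $\Gamma$ be the set of elements whose distance to $\{\delta_\varepsilon A_w:w\text{ a tour}\}$ tends to zero as $\varepsilon\to0$. This is a closed semigroup. Moreover, $\Lambda_k\ge0$ on $\Gamma$, because $\delta_\varepsilon A_{w_\varepsilon}\to g$ implies $\varepsilon^k\Lambda(A_{w_\varepsilon})\to\Lambda_k(g)$.

By the Lie product formula, the elements $U$ without constant term such that $e^{tU}\in\Gamma$ for all $t\ge0$ form a convex cone $\mathcal C$. Inserting $\lfloor t/\varepsilon\rfloor$ stays at sensor $i$ into a fixed tour shows that $W_i\in\mathcal C$. Since the $W_i$ sum to zero, $\mathcal C$ contains their span. By the commutator product formula, it also contains $\pm[W_i,W_j]$.

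By adding stays, choose a tour in which every sensor occurs the same number $q$ of times. Its logarithm is $qNZ+\sum c_{ij}[W_i,W_j]$ plus terms of weight at least 3. Repeating this tour $\lfloor t/\varepsilon^2\rfloor$ times puts the weight 2 part in $\mathcal C$. Hence $Z\in\mathcal C$.

With independent Brownian motions $\xi_i$, consider the Itô equation

$$dg_t=g_t\Big(D\,dt+N^{-1/2}\sum_iW_i\,d\xi_i\Big),\qquad g_0=1.$$

Its Stratonovich drift is $Z$, and its solution is a finite combination of iterated Stratonovich integrals. These are limits in probability of the corresponding integrals of dyadic piecewise linear interpolations [Friz and Victoir 2010, Chapter 13]. The interpolated solutions are products of exponentials of elements of $\mathcal C$, so $g_t\in\Gamma$.

Thus $\Lambda_k(g_t)$ is a nonnegative martingale starting at zero, and it vanishes identically. Whenever $\Lambda_k(g_tU)$ vanishes identically, uniqueness of the Itô decomposition shows that $\Lambda_k(g_tDU)$ and $\Lambda_k(g_tW_iU)$ do too. By induction and evaluation at $t=0$, $\Lambda_k$ vanishes on all products of $D$ and the $W_i$. These span the algebra, which is a contradiction. The claim follows.

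Now fix a tour. Let $w(\chi)$ be obtained from it by adding one stay at the first visit to each sensor $a$ with $\chi_a=1$. By the claim, $\mathbb E[A_{w(\chi)}]+\sum_wp_wA_w$ is zero in the quotient for finitely many numbers $p_w\ge0$. Independently of $\chi$, choose between $w(\chi)$ and the tours $w$ with probabilities proportional to $1$ and $p_w$, and call the result $w_0$. Since every $A_w$ has constant term 1, (6) holds. Only the first choice depends on $\chi$, and the lowest-order term of $\mathbb E[\chi_aA_{w(\chi)}]$ is $-h_a/2$. This gives (7). ■

Fix $d=61$, and let $\ell$ be the maximal length of $w_0$. A *correction* is a sequence $\varphi=(\varphi_J)_{J\ge0}$, where $\varphi_J$ is a real function of $J$ sign vectors, with

$$\|\varphi\|:=\sum_{J\ge0}(1+J)^4\|\varphi_J\|_\infty<\infty. \tag{8}$$

Suppose that $\|\varphi\|\le1/4$. Write $\nu_J=\|\varphi_J\|_\infty$, and let $\bar\varphi_J$ be the mean of $\varphi_J$ under uniform signs. The procedure $\mathrm{Block}(\chi)$ takes one of the following actions.

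1. With probability $1/2$, it outputs a tour drawn from the conditional law of $w_0$ given $\chi$.
2. For each $J\ge1$, with probability $\nu_J-\bar\varphi_J$, it draws $\chi^{(1)},\dots,\chi^{(J)}$ with joint density proportional to $\nu_J-\varphi_J$. It then runs $\mathrm{Block}(\chi^{(J)}),\dots,\mathrm{Block}(\chi^{(1)})$ independently and concatenates their outputs in this order.
3. With the remaining probability, it outputs the empty word.

The proposed route is the concatenation of independent blocks with uniform inputs. The correction $\varphi$ is chosen in Lemma 10.

**Remark 3.** (a) The law of the number of recursive calls does not depend on $\chi$. It has mean at most $1/2$ and a finite fourth moment. The recursion is therefore a subcritical branching process, and a block $w$ satisfies $\mathbb E|w|\le2\ell$ and $\mathbb E|w|^3<\infty$.

(b) The route uses neither the data nor $\alpha$, so it can be drawn in advance. The update (2) and the average (3) are unchanged.

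## 4. CONVERGENCE ANALYSIS

The main result is as follows.

**Theorem 4.** Let $\mathcal G$ be strongly connected, and let Assumption 1 hold.

(a) For each $\alpha$, an activation sequence satisfies $\beta(s,\alpha)=0$ if and only if it is normal.

(b) If $\mathcal G$ is incomplete, every route satisfies $\beta(s,\alpha)\ge N^{-C_1/\alpha}$, where $C_1$ is an absolute constant. If, in addition, $s(t)$ is a function of the state of an irreducible homogeneous Markov chain with $M$ states, then almost surely $\beta(s,\alpha)\ge(\alpha/8)^{M-1}$.

(c) There are a correction $\varphi$ and constants $C,\alpha_0>0$, all depending only on $\mathcal G$, such that almost every route of Section 3 has the following property. The averages (3) converge for all data, and

$$\beta(s,\alpha)\le\exp\Big(-\frac1\alpha\,e^{-C\sqrt{\log(1/\alpha)}}\Big)\qquad\text{for all }\alpha\le\alpha_0. \tag{9}$$

**Remark 5.** On an incomplete network, a worst-case bias of at most $\delta$ requires $\alpha=O(1/\log(1/\delta))$, and $\alpha=(\log(1/\delta))^{-1-o(1)}$ suffices. A Markov chain on the sensors requires a step size polynomially small in $\delta$, even if its transition matrix is tuned to $\alpha$.

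Part (a) shows that randomness is not needed on a complete network, since explicit normal sequences exist. It also covers sensors that forward the vector without updating it. For exactness, the updating sensors must form a normal sequence, which costs on average at least $N^{-2}\sum_{i,j}\operatorname{dist}(i,j)$ hops per update.

The proof of Theorem 4 uses five lemmas.

**Lemma 6.** (Borwein et al. [1999]) There are absolute constants $c_1,c_2>0$ with the following property. If $g$ is analytic in the unit disc and $|g(z)|\le1/(1-|z|)$, then for $0<\alpha\le1$,

$$\sup_{z\in[1-\alpha,1)}|g(z)|\ge|g(0)|^{c_1/\alpha}e^{-c_2/\alpha}.$$

The next lemma is a variant of a result of Meshulam [1996].

**Lemma 7.** For fixed data and $\alpha$, the iterates of (4) are bounded uniformly over all activation sequences.

**Proof.** For $U\subseteq\mathcal V$, put $V_U=\sum_{i\in U}\operatorname{range}Q_i$, and note that $r_i\in V_U$ for $i\in U$. Each word defines an affine map through (4). We prove two statements by induction on $|U|$, the empty case being trivial:

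- Words whose set of letters is $U$ have linear parts of norm at most some $c_U<1$ on $V_U$.
- Words over $U$ have uniformly bounded translation parts.

Call a word *minimal* if it consists of a word with letter set $U\setminus\{i\}$ followed by $i$. Its linear part is $(I-\alpha Q_i)P$, where $P$ fixes $V_{U\setminus\{i\}}^\perp$ pointwise and maps $V_{U\setminus\{i\}}$ into itself with norm at most $c_{U\setminus\{i\}}$. The matrices $P$ with these properties form a compact set. Such a product preserves the norm only of vectors in $V_U^\perp$. Since every word with letter set $U$ begins with a minimal word, the first statement follows.

Minimal words have bounded translation parts by induction. Cutting any word into minimal words and a remainder, and summing a geometric series, gives the second statement. All linear parts have norm at most one, so the lemma follows. ■

**Lemma 8.** Define $\gamma_k$ by

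$$\psi(z):=(1-z)^{12}e^{-z/(1-z)}=1-\sum_{k\ge1}\gamma_kz^k.$$

Then $\kappa:=\sum_kk^4|\gamma_k|\in[1,\infty)$. If $T=(1-a)I+aT'$ is an operator on a Banach space, with $\|T'\|\le1$ and $0<a\le1$, then $\|\psi(T)\|\le C_0e^{-1/(2a)}$ for an absolute constant $C_0$.

**Proof.** In the unit disc, $\operatorname{Re}\frac1{1-z}\ge\frac12$. Hence the sixth derivative of $\psi$ is bounded there, and $\gamma_k=O(k^{-6})$. Also $\sum_k\gamma_k=1$. Next,

$$\psi(1-a+az)=e\,a^{12}(1-z)^{12}\exp\Big(-\frac1{a(1-z)}\Big).$$

This function and its first two derivatives are $O(e^{-1/(2a)})$ in the disc. By Cauchy's estimates, so is the absolute sum of its Taylor coefficients. Substituting $T'$ for $z$ finishes the proof. ■

The remaining lemmas need some notation. Let $\mathfrak A$ be the Banach algebra of series in noncommuting letters $B_1,\dots,B_N$, normed by the absolute sum of the coefficients. From now on, put

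$$h_i=\alpha(1-B_i).$$

Then each $A_w$ has nonnegative coefficients summing to one, and $\|X_a\|=O(\alpha)$.

Call a random pair $(\chi,w)$ *compatible* if $\chi$ is uniform, $\mathbb E|w|\le2\ell$, and $\mathbb E[\chi_aA_w]=X_a$ for all $a$. A block with uniform input is compatible for every correction of norm at most $1/4$, since only action 1 depends on $\chi$. For independent copies of a compatible pair, define $Y=\mathbb E[A_w]$ and

$$[\varphi]=\sum_{J\ge0}\mathbb E\big[\varphi_J(\chi^{(1)},\dots,\chi^{(J)})A_{w^{(1)}}\cdots A_{w^{(J)}}\big]. \tag{10}$$

Then $\|[\varphi]\|\le\sum_J\|\varphi_J\|_\infty$. We multiply functions of sign vectors by concatenating their lists of arguments. By independence, $[\cdot]$ is multiplicative. The function $x_a(\chi)=\chi_a$ of one sign vector satisfies $[x_a]=X_a$.

A *term* is a formal product

$$b_0x_{a_1}b_1\cdots x_{a_q}b_q,\qquad q\ge0,$$

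where each $b_j$ is a function of some number of sign vectors, possibly zero. The displayed factors $x_{a_j}$ are its *marks*. If the term has $J$ arguments in total, its *size at radius $\rho$* is

$$(1+J)^4\rho^q\prod_j\|b_j\|_\infty.$$

An *expression* $f$ is a countable formal sum of terms, and $|f|_\rho$ is the sum of their sizes. If $|f|_\rho<\infty$ and all $\|X_a\|\le\rho$, then $[f]$ converges absolutely term by term, and $\|[f]\|\le|f|_\rho$.

An expression of small size need not be a bounded function, so it cannot be used directly to modify probabilities. The key lemma replaces it by a small correction and a much smaller expression.

**Lemma 9.** There is an absolute constant $\bar\rho>0$ with the following property. Suppose that $\rho\le\bar\rho$, $\sigma\ge60\log(1/\rho)$ and $|f|_\rho\le e^{-\sigma}$. Put

$$\rho'=\rho/(4\kappa),\qquad\sigma'=\sigma\rho^{-1/2},\qquad K=\lceil\rho^{-3}\rceil.$$

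Then there are a correction $\varphi$ and an expression $f'$, depending only on $f,\rho,\sigma$, with $\|\varphi\|\le e^{-\sigma/2}$ and $|f'|_{\rho'}\le e^{-\sigma'}$. For every compatible pair, they satisfy

$$\|[f]-[\varphi]-[f']\|\le\eta:=C_0e^{-1/(4\ell K\alpha)}$$

whenever $2\ell K\alpha\le1$ and all $\|X_a\|\le\rho'$.

**Proof.** We first spread each mark over many positions. Let $\mu_{a,k}$ be the function of $k(K-1)+1$ sign vectors that averages the $a$-th signs in the $K$ positions $1,k+1,\dots,(K-1)k+1$. Then

$$[\mu_{a,k}]=\frac1K\sum_{j=0}^{K-1}T_j^kX_a,\qquad T_jU:=Y^jUY^{K-1-j}.$$

The coefficients of $Y$ are nonnegative and sum to one. Its constant coefficient is $\mathbb E(1-\alpha)^{|w|}\ge1-2\ell\alpha$. Thus Lemma 8 applies to each $T_j$ with parameter $2\ell K\alpha$. For $\widetilde X_a=\sum_k\gamma_k[\mu_{a,k}]$, we obtain

$$\|\widetilde X_a-X_a\|\le\eta\rho',\qquad\|\widetilde X_a\|\le\kappa\rho'=\rho/4. \tag{11}$$

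Since $q4^{-q}\le1$, telescoping within each term shows that replacing all marks $X_a$ by $\widetilde X_a$ changes $[f]$ by at most $\eta|f|_\rho\le\eta$.

Next, put $\tau=\rho/(2\kappa)=2\rho'$. Split each average $\mu$ into a *small part* $\mu1_{\{|\mu|\le\tau\}}$ and a *large part* $\mu1_{\{|\mu|>\tau\}}$. Their sup norms are at most $\tau$ and $1$, respectively.

Expand the large part in products of its $K$ signs, with coefficients $c_S$ for $S\subseteq\{1,\dots,K\}$. Each such product is a term with $|S|$ marks. Parseval's identity and Hoeffding's inequality give $\sum_Sc_S^2\le2e^{-K\tau^2/2}$. By the Cauchy–Schwarz inequality, for small $\bar\rho$,

$$\sum_S|c_S|\rho'^{|S|}\le\sqrt2\,e^{-K\tau^2/4}(1+\rho'^2)^{K/2}\le\sqrt2\,e^{-K\tau^2/8}\le\tau e^{-\rho^{-3/4}}. \tag{12}$$

Now replace every mark $x_a$ of $f$ by $\sum_k\gamma_k\mu_{a,k}$, split each average, and multiply out. A term with $J$ arguments and $q$ marks gives $2^q$ products for each choice of $k_1,\dots,k_q$. Each product has $J'$ arguments, where

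$$1+J'\le Kk_1\cdots k_q(1+J).$$

Put $u=\sigma/(4\log(1/\tau))$, and let $\varphi$ be the sum of the products with at most $u$ large parts. In such a product, the substituted parts contribute a sup norm of at most $\tau^{q-u}$. Summing over the $k_j$ and the $2^q$ choices, and using $2\kappa\tau=\rho$, gives

$$\|\varphi\|\le K^4\tau^{-u}|f|_\rho\le e^{-\sigma/2}.$$

Here we used $\tau^{-u}=e^{\sigma/4}$ and $K^4\le\rho^{-15}\le e^{\sigma/4}$.

In the remaining products, absorb the small parts into the unmarked factors and expand the large parts as above. Call the resulting expression $f'$. The same count, together with (12), gives

$$|f'|_{\rho'}\le K^4e^{-u\rho^{-3/4}}|f|_\rho\le e^{-\sigma\rho^{-1/2}}$$

for small $\bar\rho$. These two bounds also justify the rearrangements. Hence $[\varphi]+[f']$ equals $[f]$ with its marks evaluated at $\widetilde X_a$, and the result follows from (11). ■

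In what follows, $\epsilon(\alpha)$ denotes the right-hand side of (9), and $\alpha$ is sufficiently small whenever this symbol appears. The constant $C$ depends only on $\mathcal G$ and may increase from line to line. Thus $\epsilon(\alpha)$ absorbs constant factors, powers of $1/\alpha$ and cube roots.

**Lemma 10.** There is a correction $\varphi$, depending only on $\mathcal G$, such that $\|\varphi\|\le1/4$ and, for every compatible pair,

$$\|[\varphi]-\Xi/2\|\le\epsilon(\alpha).$$

**Proof.** By (7), $h$ is a fixed point of $h\mapsto(\Theta(h)-X)/c$. There is a $\rho_*>0$ such that, in any Banach algebra, this map is a contraction of a fixed small ball whenever all $\|X_a\|\le\rho_*$.

Apply this to the algebra of series in $x_1,\dots,x_N$ in which a monomial of degree $q$ has norm $\rho_*^q$. We obtain convergent series $\Psi_a(x)$ without constant terms. By uniqueness of the fixed point, $h_a=\Psi_a(X)$ in $\mathfrak A$ for small $\alpha$.

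Regard $f_0=\Xi(\Psi)/2$ as an expression in which every letter is a mark. Then $[f_0]=\Xi/2$ and $|f_0|_\rho=O(\rho^{61})$. Choose $\rho_0$ so small that $|f_0|_{\rho_0}\le e^{-\sigma_0}$, where $\sigma_0=60\log(1/\rho_0)$.

For small $\rho_0$, the hypotheses of Lemma 9 pass from $(f,\rho,\sigma)$ to $(f',\rho',\sigma')$. Iterating the lemma yields expressions $f_j$ and corrections $\varphi^{(j)}$ with

$$\rho_j=\rho_0(4\kappa)^{-j},\qquad\sigma_{j+1}\ge2\sigma_j,\qquad\sigma_j\ge2^{j(j-1)/2}.$$

Put $\varphi=\sum_{j\ge0}\varphi^{(j)}$. Its norm is at most $\sum_je^{-\sigma_j/2}\le1/4$ for small $\rho_0$. None of these objects depends on $\alpha$ or on the compatible pair.

Given $\alpha$, let $p=1+\lceil\sqrt{2\log_2(1/\alpha)}\rceil$. Then $\sigma_p\ge1/\alpha$, while $1/\rho_p$ and $K_p=\lceil\rho_p^{-3}\rceil$ are at most $e^{C\sqrt{\log(1/\alpha)}}$. For small $\alpha$, the error bound of Lemma 9 therefore holds in each of the first $p$ steps. Bounding $[f_p]$ and the later corrections directly, we get

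$$\|[\varphi]-[f_0]\|\le pC_0e^{-1/(4\ell K_p\alpha)}+e^{-\sigma_p}+\sum_{j\ge p}e^{-\sigma_j/2}\le\epsilon(\alpha).\qquad ■$$

**Proof of Theorem 4:**

(a) Suppose that $s$ is normal, and fix a sensor $v$. Unrolling (4) for $k$ steps gives

$$e(t)=P_{t,k}e(t-k)+z_{t,k},$$

where $P_{t,k}$ and $z_{t,k}$ depend only on the preceding $k$ activations. By normality, the averages of $z_{t,k}$ and $\|P_{t,k}\|$ over the visits to $v$ converge to their means under i.i.d. uniform activations.

The first mean is zero because $\sum_ir_i=0$. The second tends to zero as $k\to\infty$, because every occurrence of the word $(1,\dots,N)$ contributes a strict contraction. Lemma 7 now gives $\widehat\theta_v(t)\to\widehat\theta^*$.

For the converse, first let $s$ be arbitrary and fix $v$. For each word, consider the fraction of visits $t$ to $v$ at which $s(t-1)=i_1,\dots,s(t-k)=i_k$. Every sequence of horizons tending to infinity has a subsequence along which all these fractions converge. Denote their limits by $\pi(i_1,\dots,i_k)$.

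If all $Q_i$ are positive definite, then $P_i=I-\alpha Q_i$ has norm less than one. Along the subsequence, $\widehat\theta_v-\widehat\theta^*$ then converges to

$$\alpha\sum_{k\ge0}\ \sum_{i_1,\dots,i_k,j}\pi(i_1,\dots,i_k,j)\,P_{i_1}\cdots P_{i_k}r_j. \tag{13}$$

Suppose that $\beta(s,\alpha)=0$, and fix vectors $r_j$ with zero sum. Then (13) vanishes whenever $(1-\alpha)I\prec P_i\prec I$. It is real analytic on the convex set of symmetric tuples with $\|P_i\|<1$, so it vanishes on that whole set. Each homogeneous part therefore vanishes on all symmetric tuples.

Given a word $(i_1,\dots,i_k)$, take $n=k+1$ and consider the path on the vertices $0,\dots,k$. Let $P_i$ be the adjacency matrix of the edges $\{l-1,l\}$ with $i_l=i$. A product of $k$ of these matrices has $(0,k)$ entry one if it spells the given word, and zero otherwise. Hence $\sum_j\pi(i_1,\dots,i_k,j)c_j=0$ for all scalars $c_j$ with zero sum.

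Thus $\pi(i_1,\dots,i_k,j)$ does not depend on $j$, and induction gives $\pi(i_1,\dots,i_k)=N^{-k}$. This holds for every $v$ and every convergent subsequence, so $s$ is normal.

(b) Let $(u,v)$ be a missing arc. Take scalar data with $Q_i=q\in(0,1]$ and $r_i=1_{\{i=u\}}-1/N$. Then $R\le1$ and $\lambda=Nq$. The limit (13) equals $\alpha f(1-\alpha q)$, where

$$f(z)=\sum_{k\ge0}p_kz^k,\qquad p_k=\sum_{i_1,\dots,i_k}\pi(i_1,\dots,i_k,u)-\frac1N.$$

Put $g(z)=(1-z)f(z)$. Letting $q$ vary in (5) gives

$$\beta(s,\alpha)\ge N\sup_{z\in[1-\alpha,1)}|g(z)|. \tag{14}$$

The coefficients of $g$ are at most one in absolute value. Since $u$ never immediately precedes $v$, we have $g(0)=-1/N$. Lemma 6 proves the first bound.

For a Markov chain with $M$ states, let $\Pi$ be its time-reversed transition matrix. Almost surely, $p_k=a^T\Pi^kb$ for fixed vectors $a,b$. Hence $f(z)=f_1(z)/\det(I-z\Pi)$, where $f_1$ is a polynomial of degree at most $M-1$ and $f_1(0)=-1/N$.

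One eigenvalue of $\Pi$ is one, and the others have modulus at most one. Therefore $|g|\ge2^{1-M}|f_1|$ on $[0,1)$. Chebyshev's bound on the growth of polynomials gives

$$|f_1(0)|\le(4/\alpha)^{M-1}\sup_{[1-\alpha,1]}|f_1|.$$

Together with (14), this proves the second bound.

(c) Build the blocks from the correction of Lemma 10, and use a block itself as the compatible pair in (10). Action 2 with $J$ calls contributes $\nu_JY^J-[\varphi_J]$ to $Y$. Summing over the three actions gives

$$Y-1=\tfrac12\big(\mathbb E[A_{w_0}]-1\big)+\sum_{J\ge1}\nu_J(Y^J-1)-[\varphi]+\bar\varphi,$$

where $\bar\varphi=\sum_{J\ge0}\bar\varphi_J$. By (6), this becomes

$$(1-F)(Y-1)=\tfrac12G\bar h+\Delta, \tag{15}$$

where

$$F=\sum_{J\ge1}\nu_J(1+Y+\dots+Y^{J-1}),\qquad\Delta=\Xi/2-[\varphi]+\bar\varphi.$$

The substitution $B_i\mapsto1$ has norm one and sends $[\varphi]-\Xi/2$ to $\bar\varphi$. Lemma 10 therefore gives $|\bar\varphi|\le\epsilon(\alpha)$ and $\|\Delta\|\le\epsilon(\alpha)$.

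Let $\|\cdot\|_{(p)}$ be the submultiplicative norm that gives a word of length $k$ in the $B_i$ the weight $(1+k)^p$. By Remark 3, $\|Y^j\|_{(3)}\le C(1+j)^3$. Thus (8) gives $\|F\|_{(3)}\le C$, and (15) gives $\|\Delta\|_{(3)}\le C$. By Hölder's inequality,

$$\|\Delta\|_{(2)}\le\|\Delta\|^{1/3}\|\Delta\|_{(3)}^{2/3}\le\epsilon(\alpha).$$

We now insert the data. Fix a sensor $v$ and suppose that $R>0$. Let $B_i$ act on $\mathbb R\times\mathbb R^n\times\mathbb R^n$ by

$$B_i(c,e,z)=\big(c,\ (I-Q_i)e+c\,r_i/R,\ z+1_{\{i=v\}}e\big).$$

In the maximum of the three component norms, a product of $k$ such maps has norm at most $(1+k)^2$. Hence (15) can be evaluated at these maps.

For $c=1$, the map $1-h_i=1-\alpha+\alpha B_i$ performs the update (4) on $e(t)/R$. Its third component accumulates $\alpha e(t)/R$ at the visits to $v$. The state $\omega=(1,0,0)$ satisfies $\bar h\omega=0$, so

$$(1-F)(Y-1)\omega=\Delta\omega.$$

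The matrix $F$ is block triangular with bounded norm, and its three diagonal blocks have norm at most $\sum_JJ\nu_J\le1/4$. Thus $\|(1-F)^{-1}\|\le C$, and $\|(Y-1)\omega\|\le\epsilon(\alpha)$. Reading off the last two components, we find that a block started with zero error satisfies

$$\|\mathbb E[e_{\rm end}]\|\le R\,\epsilon(\alpha),\qquad\Big\|\mathbb E\sum_{t\text{ in block}:\ s(t)=v}e(t)\Big\|\le R\,\epsilon(\alpha). \tag{16}$$

These bounds are trivial if $R=0$.

Next, the linear part $P$ of (4) over any tour of length at most $\ell$ satisfies

$$\|P\|^2\le1-\alpha\lambda/(4\ell^2). \tag{17}$$

To see this, let $x_{t+1}=(I-\alpha Q_{s(t)})x_t$ along the tour, with $\|x_0\|=1$, and put $S=\sum_t\|Q_{s(t)}^{1/2}x_t\|^2$. Then $\|Px_0\|^2\le1-\alpha S$ and $\|x_t-x_0\|^2\le\ell S$. Since the tour contains every sensor,

$$\lambda\le\sum_t\|Q_{s(t)}^{1/2}x_0\|^2\le2S+2\ell^2S\le4\ell^2S,$$

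which proves (17).

The blocks are i.i.d. with finite, positive mean length. By the ergodic theorem, almost surely every finite word has a nonrandom limiting frequency in the route, and every sensor has positive frequency. Fix such a route. It is a concatenation of tours of length at most $\ell$. By (17), $e(t)$ is bounded, and it is determined by the preceding $k$ activations up to an error exponentially small in $k$. The averages (3) therefore converge, simultaneously for all data and all $\alpha$, to limits determined by the word frequencies.

We may compute these limits from the stationary block process. Let $\bar e$ be its mean error at the start of a block. This starting error is independent of the block. With probability at least $1/2$, the block contains a tour, so its mean linear part has norm at most $1-\alpha\lambda/(16\ell^2)$. The first bound in (16) gives

$$\|\bar e\|\le\frac{16\ell^2}{\alpha\lambda}R\,\epsilon(\alpha).$$

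The limiting error at $v$ is the expected sum of errors at the visits to $v$ in one block, divided by the expected number of these visits. The denominator is at least $1/2$. All linear parts have norm at most one, so the starting error contributes at most $\|\bar e\|$ to the ratio. By the second bound in (16),

$$\lim_{t\to\infty}\|\widehat\theta_v(t)-\widehat\theta^*\|\le\|\bar e\|+2R\,\epsilon(\alpha).$$

Since $\lambda\le N$, increasing $C$ proves (9). ■

## 5. AN EXAMPLE

The constants in Theorem 4(c) have not been optimized, and its route is not proposed for practical use. A small example shows the underlying cancellation.

Consider three sensors on a line, with $H_i=1$ and $(y_1,y_2,y_3)=(1,0,-1)$, so that $\widehat\theta^*=0$. First let the vector move left or right with probability $1/2$ each, staying in place if the move would leave the line. This chain is reversible, and $(1,0,-1)$ is an eigenvector with eigenvalue $1/2$. By (13), the estimate at sensor 1 converges to

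$$\alpha\sum_{k\ge0}(1-\alpha)^k2^{-k-1}=\frac{\alpha}{1+\alpha}.$$

For the periodic route $1,1,2,3,3,2,\dots$, the same formula gives the limit

$$\frac{\alpha(2\alpha-1)}{2(1-\alpha+\alpha^2)}.$$

Now alternate between the two routes, using stretches of $3j$ and $6j$ steps for $j=1,2,\dots$. The connecting hops and transients have vanishing weight, so the limit becomes

$$\frac13\cdot\frac{\alpha}{1+\alpha}+\frac23\cdot\frac{\alpha(2\alpha-1)}{2(1-\alpha+\alpha^2)}=\frac{\alpha^3}{1+\alpha^3}.$$

At $\alpha=0.02$, the bias falls from about $2\times10^{-2}$ for the random walk to about $8\times10^{-6}$. This mixture cancels two orders for one data set. The route of Theorem 4(c) cancels every order for all data.

## 6. CONCLUSION

Constant-step incremental LS with temporal averaging is exact for all data precisely when its activation sequence is normal. Neighbor-only passing on an incomplete network therefore always leaves a worst-case bias. When the network is strongly connected and stays are allowed, the minimax normalized bias is $\exp(-\alpha^{-1+o(1)})$, and one route attains this rate for all small step sizes. It remains open whether the factor $e^{-C\sqrt{\log(1/\alpha)}}$ in (9) can be replaced by a constant, and how the best constants depend on the network.

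## REFERENCES

Borwein, P., Erdélyi, T., and Kós, G. (1999). Littlewood-type problems on [0,1]. *Proceedings of the London Mathematical Society*, 79(1), 22–46.

De, A., O'Donnell, R., and Servedio, R.A. (2017). Optimal mean-based algorithms for trace reconstruction. In *ACM Symposium on Theory of Computing*.

de Leeuw, K., Kahane, J.P., and Katznelson, Y. (1977). Sur les coefficients de Fourier des fonctions continues. *C. R. Acad. Sci. Paris*, 285, A1001–A1003.

Even, M. (2023). Stochastic gradient descent under Markovian sampling schemes. In *International Conference on Machine Learning*. arXiv:2302.14428.

Friz, P.K. and Victoir, N.B. (2010). *Multidimensional Stochastic Processes as Rough Paths*. Cambridge University Press.

Güntürk, C.S. (2003). One-bit sigma-delta quantization with exponential accuracy. *Communications on Pure and Applied Mathematics*, 56(11), 1608–1630.

Györfi, L. and Walk, H. (1996). On the averaged stochastic approximation for linear regression. *SIAM Journal on Control and Optimization*, 34(1), 31–61.

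Huo, D., Chen, Y., and Xie, Q. (2022). Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953.

Johansson, B., Rabi, M., and Johansson, M. (2009). A randomized incremental subgradient method for distributed optimization in networked systems. *SIAM Journal on Optimization*, 20(3), 1157–1170.

Lyons, T. and Victoir, N. (2004). Cubature on Wiener space. *Proceedings of the Royal Society A*, 460, 169–198.

Mao, X., Yuan, K., Hu, Y., Gu, Y., Sayed, A.H., and Yin, W. (2020). Walkman: A communication-efficient random-walk algorithm for decentralized optimization. *IEEE Transactions on Signal Processing*, 68, 2513–2528.

Meshulam, R. (1996). On products of contractions. *Discrete Mathematics*, 154, 307–310.

Nagaraj, D., Wu, X., Bresler, G., Jain, P., and Netrapalli, P. (2020). Least squares regression with Markovian data: Fundamental limits and algorithms. In *Advances in Neural Information Processing Systems*, 33.

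Nazarov, F. and Peres, Y. (2017). Trace reconstruction with $\exp(O(n^{1/3}))$ samples. In *ACM Symposium on Theory of Computing*.

Nedic, A. and Bertsekas, D.P. (2001). Incremental subgradient methods for nondifferentiable optimization. *SIAM Journal on Optimization*, 12(1), 109–138.

Rajput, S., Lee, K., and Papailiopoulos, D. (2022). Permutation-based SGD: Is random optimal? In *International Conference on Learning Representations*. arXiv:2102.09718.

Shaw, L. and Whalley, P.A. (2025). Randomised splitting methods and stochastic gradient descent. arXiv:2504.04274.

You, K., Song, S., and Qiu, L. (2014). Randomized incremental least squares for distributed estimation over sensor networks. In *Preprints of the 19th IFAC World Congress*, Cape Town.
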